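\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sp}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathsf W}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cost}[1]{\xrightarrow{\ #1\ }}

\title{The infinite volume limit of the relaxation exponent in the pure
spherical $p$-spin model above the Plefka temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Langevin dynamics of the pure spherical $p$-spin glass,
$p\ge3$, at inverse temperatures $\beta\le\beta_*$, where Plefka's condition
holds at every overlap. We prove that $N^{-1}\log\trel$ and $N^{-1}\log\tmix$
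converge almost surely to an explicit limit, the free energy barrier of a
replica coupled to a ground state. In this range the limit is positive exactly
when $\beta$ exceeds the threshold $\beta_m<\beta_*$ of Barrat, Burioni and
M\'ezard. For $\beta<\beta_m$, from every initial condition, the relative
entropy per site with respect to the Gibbs measure becomes small in a time
independent of $N$.
\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT} established the infinite volume limit of the free
energy for a broad family of Gaussian mean field models with convex covariance.
Their family includes spin glasses with a Curie--Weiss term, and replicas
coupled through their overlaps. This static problem is now well understood:
convexity was removed in \cite{Ho}, and the limit was identified in
\cite{BCHIM}. Coupled replicas also have a dynamical meaning. The free energy of
a replica held at given overlap with a reference configuration may have a
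barrier, which is expected to control the lifetime of metastable states
\cite{KPV,FP}. One is thus led to a second infinite volume problem. If $\trel$
is the relaxation time, does $N^{-1}\log\trel$ converge, and is its limit such a
barrier?

A barrier gives a lower bound on $\trel$. The converse requires control of all
traps of the dynamics, including exponentially atypical ones. For spherical
models, Gheissari and Jagannath \cite{GJ} proved that $\trel$ is bounded at very
high temperature and exponentially large at low temperature; see
\cite{BJ1,BK,KW} for further bounds in spherical and Ising models. For the pure
spherical model, Ben Arous and Jagannath \cite{BJ2} showed that metastable states
persist up to the temperature $1/\beta_m$ predicted in \cite{BBM}, and raised the
question of the sharp boundary of slow mixing. Efficient sampling is known under
Plefka's condition \cite{HMP,HMRW}, but those results do not concern arbitrary
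initial conditions. An exact exponent was recently obtained for spiked matrix
models \cite{GGY}, whose energy is quadratic. We know of no earlier determination
of a positive exponent for a $p$-spin model with fixed $p\ge3$.

In the present paper we compute the exponent for the pure spherical model, for
all $p\ge3$ and $\beta\le\beta_*$. This range contains $\beta_m$ in its
interior, so that $\beta_m$ is the sharp threshold for exponentially slow
mixing. The lower bound on $\trel$ follows the idea of \cite{BJ2}. Our
contribution is the matching upper bound. We show that, from any starting
point, the dynamics settles in a Thouless--Anderson--Palmer (TAP) state, and that
such a state is determined by its magnetization. We then use a Curie--Weiss term
to prepare states on the two sides of a saddle. The cost of reaching the saddle
is obtained by reversing the relaxation that starts from it.

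Several ingredients are borrowed. The equation of state in Lemma \ref{eos} is the
fluctuation--dissipation computation of \cite{CHS}. Rigorous dynamical equations
for particular initial laws are in \cite{BDG,DS}; we need a version valid for
all initial laws, and obtain it from a uniform form of asymptotic freeness. The
multi-replica bound in Lemma \ref{dis} is Subag's \cite{Su2}. Stochastic
localization \cite{El} was combined with the TAP equations in \cite{EMS,HMP}.
The log-concavity of the disorder given a Gibbs sample is used as in \cite{AL}.

Section 2 defines the model and its dynamics. The results are stated and
illustrated in Section 3, and proved in Section 4. Section 5 discusses what
remains open.

\section{Basic definitions}

Fix $p\ge3$ and put $\xi(q)=q^p$. Configurations are points of the unit sphere
$\Sp\subset\R^N$, with uniform probability measure $\nu$. The energy per site is,
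up to a sign,
$$
h(x)=N^{-1/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\qquad x\in\R^N,
$$
with independent standard Gaussian couplings $J$. The partition function and the
Gibbs measure are
$$
Z=\int e^{N\beta h}\,d\nu,\qquad d\mu=Z^{-1}e^{N\beta h}\,d\nu .
$$
It is known \cite{ABC,Su1} that $\max_\Sp h$ converges almost surely to an
explicit constant $E_0$, and that $E_0>E_\infty=2\sqrt{(p-1)/p}$.

The Langevin dynamics $X_t$ has generator
$L=N^{-1}\Delta_\Sp+\beta\nabla_\Sp h\cdot\nabla_\Sp$ and semigroup $P_t$.
This is the usual dynamics on the sphere of radius $\sqrt N$, after rescaling.
The relaxation time $\trel$ is the inverse of the spectral gap of $L$. The mixing
time $\tmix$ is the first $t$ at which
$\sup_x\|P_t(x,\cdot)-\mu\|_{TV}\le1/4$. Relative entropy is denoted by
$D(\cdot\|\cdot)$.

Let $\zeta(q)=1-\xi(q)-(1-q)\xi'(q)$. The TAP free energy is
$$
F(m)=\beta h(m)+\tfrac12\log(1-|m|^2)+\tfrac12\beta^2\zeta(|m|^2),\qquad |m|<1 .
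$$
If $u\in\Sp$ and $h(u)=E$, then $F(ru)=V_E(r)$, where
$$
V_E(r)=\beta Er^p+\tfrac12\log(1-r^2)+\tfrac12\beta^2\zeta(r^2),\qquad -1<r<1 .
$$
For $0\le r<1$ put $z(r)=\beta(1-r^2)\sqrt{\xi''(r^2)}$. Then
\begin{equation}\label{Vprime}
V_E'(r)=\frac r{1-r^2}\Big(\frac{2E}{E_\infty}z(r)-1-z(r)^2\Big).
\end{equation}
The function $z$ first increases and then decreases. Its maximum is
$\beta/\beta_*$, with
$$
\beta_*=\frac12\Big(\frac{p^{p-1}}{(p-1)(p-2)^{p-2}}\Big)^{1/2}.
$$
Thus Plefka's condition $z\le1$ holds at every overlap exactly when
$\beta\le\beta_*$, and we call $1/\beta_*$ the Plefka temperature. Finally, let
$$
z_0=\frac{E_0-\sqrt{E_0^2-E_\infty^2}}{E_\infty}\in(0,1),\qquad
\beta_m=z_0\beta_* .
$$

\section{The existence of the limit}

Define the barrier
$$
\Gamma(\beta)=\sup_{0\le r\le r'<1}\big[V_{E_0}(r')-V_{E_0}(r)\big].
$$
For $\beta\le\beta_*$, Eq. (\ref{Vprime}) gives
\begin{equation}\label{Gamma}
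\Gamma(\beta)=\int_0^1\frac r{1-r^2}\,\big(z(r)-z_0\big)_+
\big(z_0^{-1}-z(r)\big)\,dr .
\end{equation}

\begin{theorem}\label{main}
Let $p\ge3$ and $0<\beta\le\beta_*$. Almost surely,
$$
\lim_{N\to\infty}\frac1N\log\trel=\lim_{N\to\infty}\frac1N\log\tmix=\Gamma(\beta).
$$
The limit vanishes for $\beta\le\beta_m$ and is positive for
$\beta_m<\beta\le\beta_*$. Moreover, if $\beta<\beta_m$, then almost surely
\begin{equation}\label{thermal}
\lim_{t\to\infty}\limsup_{N\to\infty}\sup_{x\in\Sp}
\frac1N D\big(P_t(x,\cdot)\,\|\,\mu\big)=0 .
\end{equation}
\end{theorem}

{\bf Remark} By Eqs. (\ref{shellup}) and (\ref{shelllow}) below, $V_{E_0}(r)$ is
the limiting free energy of a replica constrained to have overlap $r$ with a
nearly optimal configuration. Hence $\Gamma$ is the barrier of the Franz--Parisi
potential with reference replica at zero temperature. Also, $\trel$ changes by at
most a factor $e^{CN|\beta-\beta'|}$ when $\beta$ is replaced by $\beta'$. Since
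(\ref{Gamma}) is continuous, the exponent is positive at every
$\beta\in(\beta_m,\beta_*]$ on a single event of probability one.

Some special cases illustrate the result.

1. For $p=3$ one has $E_0\approx1.657$, $\beta_m\approx0.894$ and
$\beta_*\approx1.061$. The predicted dynamical transition, which concerns typical
initial conditions, is at $\sqrt{4/3}\approx1.155$.

2. As $p\to\infty$, $\beta_*\to e/2$ and $\beta_m\to0$. The interval on which a
positive exponent is computed therefore tends to $(0,e/2)$.

3. The maximum of $z$ is nondegenerate. So $\Gamma(\beta)$ is asymptotic to a
positive multiple of $(\beta-\beta_m)^{3/2}$ as $\beta\downarrow\beta_m$.

\section{Proof of Theorem 1}

We assume $\beta<\beta_*$ until the end of the proof. All objects depend on $N$.
Limits are taken as $N\to\infty$, possibly along a subsequence, and we extract
further subsequences when convenient. Constants $C,c>0$ do not depend on $N$.
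We use the functions
$$
\kappa(q)=\frac1{1-q}+\beta^2(1-q)\xi''(q),\qquad
\psi(q)=\frac1{1-q}+\beta^2\big(\xi'(1)-\xi'(q)\big).
$$
Then $\nabla F(m)=\beta\nabla h(m)-\kappa(|m|^2)m$. Since $z<1$, the function
$\psi$ is an increasing bijection from $[0,1)$ to $[1+\beta^2p,\infty)$.

For a probability measure $\rho$ on $\Sp$, put
$$
\F(\rho)=\beta\rho(h)-N^{-1}D(\rho\|\nu)=N^{-1}\big(\log Z-D(\rho\|\mu)\big).
$$
A sequence $\rho$ is {\sl pure} if $\|\Cov(\rho)\|_{op}\to0$. It is
{\sl concentrated} if the variances of $1$-Lipschitz functions tend to zero
uniformly; this implies purity. We write $\W$ for the quadratic Wasserstein
distance, $A(a)=\nabla^2h(a)$ and $\tau=N^{-1}\mathrm{tr}$.

\subsection{Uniform properties of the disorder}

\begin{lemma}\label{dis}
The following statements hold almost surely.

(i) For large $N$, all derivatives of $h$ are bounded by $C$ in operator norm on
$\{|a|\le2\}$. For every real $s$,
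$\limsup N^{-1}\log\int e^{Nsh}d\nu\le s^2/2$.

(ii) For each $\varepsilon>0$ there is $d$ such that, for large $N$ and all
$|a|\le1$, at most $d$ eigenvalues of $A(a)$ exceed
$2\sqrt{\xi''(|a|^2)}+\varepsilon$.

(iii) For each $n$, uniformly over $|a_1|,\dots,|a_n|\le2$,
$$
\tau[A(a_1)\cdots A(a_n)]=\sum_\pi\prod_{\{i,j\}\in\pi}\xi''(a_i\cdot a_j)+o(1),
$$
where $\pi$ runs over the noncrossing pairings of $\{1,\dots,n\}$.

(iv) If $\rho$ is pure, with barycenter $m$ and $\limsup|m|<1$, then
$\F(\rho)\le F(m)+o(1)$.
\end{lemma}

\begin{proof}
In each case the exceptional probabilities are summable in $N$.

(i) The first claim is the standard net bound on the injective norm of the
Gaussian tensor. The second follows from the first moment.

For fixed $a_1,\dots,a_n$, compress the matrices $A(a_i)$ to the orthogonal
complement of the $a_i$. This is a perturbation of bounded rank. The compressed
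matrices are jointly Gaussian GOE matrices, whose off-diagonal entries have
covariance $\xi''(a_i\cdot a_j)/N$.

(ii) The sum of the $d$ largest eigenvalues of the compression of $A(a)$ has mean
at most $2d\sqrt{\xi''(|a|^2)}+o(1)$. It is a $C\sqrt{d/N}$-Lipschitz function of
$J$. So it exceeds its mean by $d\varepsilon/4$ with probability at most
$e^{-cd\varepsilon^2N}$. For large $d$ this allows a union bound over a net of
mesh $c\varepsilon$. Interlacing and (i) conclude.

(iii) For fixed points this is Voiculescu's theorem \cite{Vo}, uniformly in the
bounded covariances. On the convex set of $J$ where the derivative bounds in (i)
hold, the trace is a $C/N$-Lipschitz function of $J$. Gaussian concentration,
applied to a Lipschitz extension, bounds the probability of a fixed deviation by
$e^{-cN^2}$. Take a union bound over a net of mesh $1/N$.

(iv) Let $q=|m|^2$ and $h_m(x)=h(x)-h(m)-\nabla h(m)\cdot(x-m)$. Then
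$\rho(h)=h(m)+\rho(h_m)$. For fixed $m$, and $w,w'$ orthogonal to $m$,
$$
N\,\E\,h_m(m+w)h_m(m+w')=\xi(q+w\cdot w')-\xi(q)-\xi'(q)\,w\cdot w' .
$$
Let $\Omega\subset\Sp^n$ be the set where the vectors $w^i=x^i-m$ satisfy
$|m\cdot w^i|\le n^{-2}$ and $|w^i\cdot w^j|\le n^{-2}$ for $i\ne j$. On
$\Omega$, the variance of $\sum_ih_m(x^i)$ is $(n\zeta(q)+O(1))/N$. Moreover,
$\nu^{\otimes n}(\Omega)\le\exp N(\frac n2\log(1-q)+O(1))$. Apply Markov's
inequality on a net of mesh $n^{-2}$, with $n^{-2}$ replaced by $Cn^{-2}$ in the
definition of $\Omega$. For each $r_0<1$ and large $N$ we get, for all
$|m|\le r_0$,
$$
\frac1{nN}\log\int_\Omega e^{N\beta\sum_ih_m(x^i)}d\nu^{\otimes n}
\le\tfrac12\log(1-q)+\tfrac12\beta^2\zeta(q)+C\frac{\log n}n .
$$
Purity gives $\rho^{\otimes n}(\Omega)\to1$. Use $\rho^{\otimes n}$ conditioned
on $\Omega$ in the Gibbs variational inequality, and let $n\to\infty$ after $N$.
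\end{proof}

Until Section \ref{lower} we fix a disorder for which Lemma \ref{dis} holds and
$\max h\to E_0$. Expectations refer to the remaining randomness.

We have $\nabla^2F(m)=\beta A(m)-\kappa I-2\kappa'mm^T$, and
$$
\kappa(q)-2\beta\sqrt{\xi''(q)}=\frac{(1-z(\sqrt q))^2}{1-q}\ge(1-\beta/\beta_*)^2 .
$$
By (ii), $\nabla^2F(m)$ is uniformly negative outside a subspace of bounded
dimension. By (i), it is Lipschitz in $m$ away from the sphere. Hence for each
$r_0<1$ there is $r_1>0$ with the following property. For $|m|\le r_0$ there is
an orthogonal projection $\Pi_m$, of bounded rank, such that
\begin{equation}\label{concave}
c\,|a-a'|\le|\nabla F(a)-\nabla F(a')|+|\Pi_m(a-a')|
\quad\hbox{if }|a-m|,|a'-m|\le r_1 .
\end{equation}
We shall use the following consequence.

\medskip
(R) {\sl Let $M$ be a random vector in the unit ball, with conditional mean
$\bar M$ given a $\sigma$-field $\mathcal G$, and let $y$ be deterministic.
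Suppose that $|\bar M|\le r_0$ and $|M-\bar M|\le r_1$ with probability tending
to one. If $\|\Cov(M|\mathcal G)\|_{op}$ and $\nabla F(M)+y$ tend to zero in
probability, then so does $M-\bar M$.}
\medskip

To see this, apply (\ref{concave}) at $m=\bar M$ to two conditionally independent
copies of $M$. Both terms on the right tend to zero.

\subsection{The diffusions and their response}

We need the dynamics for potentials
\begin{equation}\label{pot}
U(x)=\beta h(x)+\phi(u\cdot x),
\end{equation}
where $u\in\Sp$ and $\phi$ is a quadratic polynomial with bounded coefficients.
Let $L_U=N^{-1}\Delta_\Sp+\nabla_\Sp U\cdot\nabla_\Sp$ and
$\mu_U\propto e^{NU}\nu$. We still write $P_t$ for the semigroup when $U$ is
clear. Put
$$
\lambda_U(x)=1+x\cdot\nabla U(x),\qquad
\I_U(\rho)=\int\Big|\frac1N\nabla_\Sp\log\frac{d\rho}{d\mu_U}\Big|^2d\rho .
$$
For $U=\beta h+y\cdot x$ we write $\lambda_y$ and $\I_y$. A sequence $\rho$ is
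{\sl stationary in the field $y$} if $y$ is bounded and $\I_y(\rho)\to0$.

The Hessian of $U$ is bounded, so the Bakry--\'Emery curvature is bounded below
uniformly in $N$. This has the following standard consequences \cite{BGL,Wa}.

\medskip
(D1) $\Lip(P_tf)\le Ce^{Ct}\Lip(f)$, also for vector valued $f$. For scalar $f$,
the variance under $P_t(x,\cdot)$ is at most $Ce^{Ct}\Lip(f)^2/N$.

(D2) $\frac d{dt}D(\rho P_t\|\mu_U)=-N\I_U(\rho P_t)$. Moreover,
$\I_U(\rho P_t)\le e^{Ct}\I_U(\rho)$ and
$\W(\rho,\rho P_t)\le\int_0^t\I_U(\rho P_s)^{1/2}ds$.

(D3) $P_1\log g(x')\le\log P_1g(x)+CN|x-x'|^2$ for $g>0$. The density of
$P_1(x,\cdot)$ with respect to $\mu_U$ is at most $e^{CN}$.
\medskip

By (D2) and (D3), for every $\rho$ and $T\ge2$,
\begin{equation}\label{good}
\int_1^T\I_U(\rho P_t)\,dt\le C .
\end{equation}
Integration by parts gives, for $f,g:\Sp\to\R^N$,
\begin{equation}\label{stein}
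\Big|\int\Big(L_Uf\cdot g+\frac1N\sum_i\nabla_\Sp f_i\cdot\nabla_\Sp g_i\Big)d\rho\Big|
\le C\,\Lip(f)\,\|g\|_\infty\,\I_U(\rho)^{1/2}.
\end{equation}

Let $b(x)=\nabla U(x)-\lambda_U(x)x$. Then $L_U\id=b+\id/N$, where
$\id(x)=x$. The martingale part of $X_t$ is
$$
\Theta_t=\sqrt{2/N}\int_0^t(I-X_sX_s^T)\,dB_s ,
$$
with $B$ a Brownian motion in $\R^N$. Cut off $b$ smoothly outside
$|x|\le3/2$, and let
$$
d\tilde X=b(\tilde X)\,dt+\sqrt{2/N}\,dB,\qquad\tilde X_0=X_0 .
$$
On bounded time intervals, $\Theta-\sqrt{2/N}B$ and $X-\tilde X$ are
$O(N^{-1/2})$ in $L^2$, uniformly in time. Near $\Sp$, the matrix $\nabla b$
equals $\beta A-\lambda_UI$ plus a bounded matrix of rank at most two. In
normalized traces we may therefore replace the Jacobian of the flow $\tilde X$,
with error $o(1)$, by
$$
K_{t,s}=e^{-\int_s^t\lambda_U(X_a)da}\sum_{n\ge0}\beta^n
\int_{t>s_1>\dots>s_n>s}A(X_{s_1})\cdots A(X_{s_n})\,ds_1\cdots ds_n .
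$$
For the polynomial vector fields $f$ used below, Gaussian integration by parts
applied to $\tilde X$ gives
\begin{equation}\label{ibp}
\E\,\Theta_t\cdot f(X_t)=2\int_0^t\E\,\tau[\nabla f(X_t)K_{t,s}]\,ds+o(1).
\end{equation}
If $X_0$ is deterministic, the Clark--Ocone formula gives
\begin{equation}\label{clark}
\E\,(X_t-\E X_t)\cdot f(X_t)
=2\int_0^t\E\,\tau[\nabla f(X_t)K_{t,s}(K'_{t,s})^T]\,ds+o(1).
\end{equation}
Here $K'$ belongs to a trajectory $X'$ which agrees with $X$ up to time $s$ and
is conditionally independent of it afterwards. The same holds when $U$ is
piecewise constant in time.

Besides $f=\id$, we use two kinds of fields, each with an associated kernel $k$.
The first is $f=\nabla h$, with $k(x,x')=\xi''(x\cdot x')$. For the second, take
$|m|\le1$, $|v|=1$, $\theta\in[0,1]$, and put $a(x)=m+\theta(x-m)$ and
$$
f_\theta(x)=(\nabla\partial_vh)(a(x)),\qquad
k(x,x')=\theta\,\xi'''(a(x)\cdot x')\,v\cdot x' .
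$$
These fields satisfy
\begin{equation}\label{taylor}
\partial_vh(x)-\partial_vh(m)=\int_0^1(x-m)\cdot f_\theta(x)\,d\theta .
\end{equation}
Since $A$ is polynomial, $\partial_vA(a)$ is a fixed linear combination of
finitely many matrices $A(a+sv)$, $|s|\le1$. In Lemma \ref{dis}(iii), sort the
pairings according to the partner of the first factor. With $A_j=A(x_j)$, we
obtain for both kinds of fields, uniformly in all the points,
\begin{equation}\label{SD}
\tau[\nabla f(x)A_1\cdots A_n]=\sum_{j=1}^nk(x,x_j)\,
\tau[A_1\cdots A_{j-1}]\,\tau[A_{j+1}\cdots A_n]+o(1).
\end{equation}
The series for $K$ converges uniformly in operator norm, so (\ref{SD}) can be
applied to it term by term.

\subsection{The equation of state}

The first lemma concerns stationary measures which are nearly ergodic.

\begin{lemma}\label{eos}
Let $\rho$ be concentrated and stationary in the field $y$, with barycenter $m$.
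Suppose that $\limsup\int|P_{t_0}\id-m|^2d\rho\le\eta^2$ for some fixed $t_0$. If
$\eta$ is small enough, then
$$
\limsup\Big(|\rho(\lambda_y)-\psi(|m|^2)|+|\nabla F(m)+y|\Big)\le C\eta .
$$
The constants depend on the bound on $y$, but not on $t_0$.
\end{lemma}

\begin{proof}
Start the dynamics from $\rho$. We may assume that $|m|^2\to q$,
$\rho(\lambda_y)\to\ell$, and $\E X_0\cdot X_t\to\gamma(t)$ locally uniformly,
since these functions are uniformly Lipschitz. By (D2), $\W(\rho,\rho P_t)\to0$.
By (D1) and concentration, in probability,
$$
X_s\cdot X_t\to\gamma(|t-s|),\qquad\lambda_y(X_t)\to\ell,\qquad v\cdot(X_t-m)\to0
$$
for any sequence of unit vectors $v$. Lemma \ref{dis}(iii) then shows that
$\tau[K_{t,s}]\to R(t-s)$, for a deterministic continuous function $R$.

For bounded Lipschitz $f,g$, Eq. (\ref{stein}) shows that the $s$ derivative of
$\int P_sf\cdot P_{t-s}g\,d\rho$ tends to zero. This approximate reversibility
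gives
$$
\gamma(2t)-q=\lim\int|P_t\id-m|^2d\rho .
$$
By Jensen's inequality the right side is nonincreasing in $t$. So $\gamma$
decreases to a limit in $[q,q+\eta^2]$. For $t\ge t_0$, reversibility also gives
\begin{equation}\label{forget}
\E\,X_0\cdot f(X_t)=\int P_t\id\cdot f\,d\rho+o(1)=m\cdot\rho(f)+O(\eta)+o(1).
\end{equation}

By It\^o's formula,
$$
\E\,\Theta_t\cdot f(X_t)=\frac2N\int_0^t\E\sum_i
\big(\nabla_\Sp x_i\cdot\nabla_\Sp P_{t-s}f_i\big)(X_s)\,ds .
$$
By (\ref{stein}), the drift contributes
$\int_0^t\E\,(L_U\id)(X_s)\cdot f(X_t)\,ds=-\frac12\E\,\Theta_t\cdot f(X_t)+o(1)$.
Adding the two and using (\ref{ibp}), we find
\begin{equation}\label{fdt}
\E\,(X_t-X_0)\cdot f(X_t)=\int_0^t\E\,\tau[\nabla f(X_t)K_{t,s}]\,ds+o(1).
\end{equation}
For $f=\id$ this says that $R=-\gamma'\ge0$.

For the other fields, (\ref{SD}) gives
$$
\tau[\nabla f(X_t)K_{t,s}]=\beta\int_s^tk(X_t,X_a)\,\tau[K_{t,a}]\,\tau[K_{a,s}]\,da+o(1).
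$$
Here $k(X_t,X_a)-\bar k(\gamma(t-a))\to0$, where $\bar k(s)=\xi''(s)$ for
$f=\nabla h$, and $\bar k(s)=\theta\xi'''(q+\theta(s-q))\,v\cdot m$ for
$f=f_\theta$. The right side of (\ref{fdt}) is therefore
$$
\beta\int_0^t\bar k(\gamma(s))R(s)\big(1-\gamma(t-s)\big)\,ds+o(1).
$$
Use (\ref{forget}), and let $t\to\infty$ after $N$. Up to errors $O(\eta)+o(1)$,
$$
\int(x-m)\cdot f\,d\rho=\beta(1-q)\int_q^1\bar k(s)\,ds .
$$
Take $f=\nabla h$, and then $f=f_\theta$ together with (\ref{taylor}). As $v$ is
arbitrary, we get with the same errors
\begin{align*}
\int(x-m)\cdot\nabla h\,d\rho&=\beta(1-q)\big(\xi'(1)-\xi'(q)\big),\\
\rho(\nabla h)&=\nabla h(m)+\beta\big(\xi'(1)-\xi'(q)-(1-q)\xi''(q)\big)m .
\end{align*}

Finally, (\ref{stein}) with $f=\id$ and $g$ constant gives $\rho(b)\to0$. Since
$b\cdot x=-1$ on $\Sp$, we have $\int b\cdot(x-m)\,d\rho\to-1$. Substituting
$b=\beta\nabla h+y-\lambda_yx$, this reads
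$$
(1-q)\big[\ell-\beta^2(\xi'(1)-\xi'(q))\big]=1+O(\eta).
$$
Hence $1-q\ge c$ and $\ell=\psi(q)+O(\eta)$. The relation $\rho(b)\to0$ now
becomes $\beta\nabla h(m)+y-\kappa(q)m=O(\eta)+o(1)$.
\end{proof}

Next, we decompose an arbitrary stationary sequence into nearly ergodic parts.

\begin{lemma}\label{dec}
Let $\rho$ be stationary in the field $y$, and start the dynamics in this field
from $\rho$. Along a subsequence there are times $T=o(\log N)$ such that
$\W(\rho,\rho P_T)\to0$ and, with $M=\E[X_T|X_0]$,
$$
\nabla F(M)+y\to0,\qquad\psi(|M|^2)-\lambda_y(X_T)\to0
\qquad\hbox{in probability.}
$$
\end{lemma}

\begin{proof}
We may assume that $g_N(t)=\int|P_t\id|^2d\rho$ converges locally uniformly. As
above, its limit $g$ is nonincreasing. Let $T'\to\infty$ so slowly that
$T'=o(\log N)$, $e^{CT'}\I_y(\rho)\to0$, and $g_N\to g(\infty)$ uniformly on
$[T'/2,T']$. By (\ref{good}) there is $T$ in this interval such that the measures
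$\rho^x=P_T(x,\cdot)$ satisfy $\int\I_y(\rho^x)\,d\rho(x)\to0$. They are
concentrated by (D1), and $\W(\rho,\rho P_T)\to0$ by (D2).

Let $M(x)$ be the barycenter of $\rho^x$. For fixed $t$, (D2) shows that
$P_{T+t}\id-M\to0$ in $L^2(\rho)$. Expanding the square, we get
$$
\int\!\!\int|P_t\id-M(x)|^2\,d\rho^x\,d\rho(x)=g_N(t)-g_N(T)+o(1)\to g(t)-g(\infty),
$$
which is small for large $t$.

Suppose that $|\rho^x(\lambda_y)-\psi(|M(x)|^2)|+|\nabla F(M(x))+y|\ge\varepsilon$
on a set of $\rho$-measure at least $\varepsilon$, along a subsequence. For any
$\eta>0$, Markov's inequality then provides a time $t_0$ and points $x$ in this
set such that $\rho^x$ satisfies the hypotheses of Lemma \ref{eos}. For small
$\eta$ this is a contradiction. Finally,
$\lambda_y(X_T)-\rho^{X_0}(\lambda_y)\to0$ by concentration.
\end{proof}

We call $\rho$ a {\sl state} if it is stationary in some field $y$ and its
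barycenter $m$ satisfies $\lambda_y-\psi(|m|^2)\to0$ in $\rho$-probability. In
particular, $\limsup|m|<1$.

\begin{lemma}\label{crit}
(a) Let $\rho$ be stationary in the field $y$, with $\lambda_y\to\ell$ in
$\rho$-probability. Then $Q=\psi^{-1}(\ell)$ is well defined and
$\limsup|m|^2\le Q$. Take $r_0\in(\sqrt Q,1)$, and $r_1$ as in (\ref{concave}). If
$\rho$ is pure and $\liminf|m|^2>Q-r_1^2$, then $\rho$ is a state.

(b) A state is pure, and satisfies
$$
\nabla F(m)+y\to0,\qquad\rho(h)=h(m)+\beta\zeta(|m|^2)+o(1).
$$
\end{lemma}

\begin{proof}
In Lemma \ref{dec} we have $|M|^2\to Q$ and $\E M=m+o(1)$. Hence
$$
\E|M-\E M|^2=Q-|m|^2+o(1),
$$
which gives the bound in (a). If $\rho$ is pure, then
$\Cov(M)\le\Cov(X_T)$ tends to zero. So $|M-\E M|^2=Q-|m|^2+o(1)$ in probability,
and (R) completes the proof of (a).

For a state the same identity gives $M-m\to0$, and thus $\nabla F(m)+y\to0$.
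Purity follows from $\Cov(X_T)=\E\,\Cov(X_T|X_0)+\Cov(M)$ and (D1). With
$q=|m|^2$, homogeneity of $h$ gives, up to $o(1)$,
$$
1+\beta p\rho(h)+y\cdot m=\psi(q),\qquad\beta ph(m)+y\cdot m=q\kappa(q).
$$
Subtract, and use $\psi(q)-1-q\kappa(q)=\beta^2p\zeta(q)$.
\end{proof}

\subsection{A state is determined by its barycenter}

\begin{lemma}\label{uniq}
(a) Every state satisfies $\F(\rho)=F(m)+o(1)$.

(b) If two states have barycenters $m,m'$ with $m-m'\to0$, then
$\W(\rho,\rho')\to0$.
\end{lemma}

\begin{proof}
Assume $|m|^2\to q$, and put $Q(t)=\psi^{-1}(\psi(q)+t)$. Sample $x$ from $\rho$
and observe $Y_t=tx+B_t/\sqrt N$. The posterior law is
$\rho_t\propto e^{NY_t\cdot x}\rho$. Its barycenter $m_t$ satisfies, for another
Brownian motion $B'$,
\begin{equation}\label{SL}
dY_t=m_t\,dt+dB'_t/\sqrt N,\qquad dm_t=\sqrt N\,\Cov(\rho_t)\,dB'_t .
\end{equation}
Thus $N\int_0^\infty\E\|\Cov(\rho_t)\|_{HS}^2\,dt\le1$. Along a subsequence,
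$\rho_t$ is pure in probability for almost every $t$. For $s\le t$ we also have
\begin{equation}\label{incr}
\E\big[(m_t-m_s)(m_t-m_s)^T\,\big|\,B'_a,\,a\le s\big]\le\Cov(\rho_s).
\end{equation}

Tilting $\rho$ and the Gibbs measure by the same factor does not change the
gradient of their log density ratio. So $\E\,\I_{y+Y_t}(\rho_t)=\I_y(\rho)\to0$.
Moreover,
$$
\lambda_{y+Y_t}(x)=\lambda_y(x)+Y_t\cdot x\to\psi(q)+t
$$
in probability. We may therefore apply Lemma \ref{crit} to $\rho_t$, by passing
to almost surely convergent subsequences. It gives $|m_t|^2\le Q(t)+o(1)$.

We claim that $|m_t|^2\to Q(t)$ in probability for all $t$. This holds at $t=0$.
If it holds at $s$, then $\rho_s$ is a state, hence pure. By (\ref{incr}),
$(m_t-m_s)\cdot m_s\to0$, so $|m_t|^2\ge Q(s)-o(1)$ for $t\ge s$. By Lemma
\ref{crit}(a), the claim then holds at every $t\ge s$ at which $\rho_t$ is pure
and $Q(t)-Q(s)<r_1^2$. On bounded time intervals $r_1$ can be chosen uniformly.
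So the claim holds for almost every $t$. Letting $s\uparrow t$ in the lower
bound extends it to all $t$. Consequently each $\rho_t$ is a state, and
\begin{equation}\label{tapt}
\nabla F(m_t)+y+Y_t\to0,\qquad|m_t-m_s|^2\to Q(t)-Q(s).
\end{equation}

(a) Since $\zeta'(s)=-(1-s)\xi''(s)$, the I-MMSE formula \cite{GSV} gives for the
mutual information
$$
\frac2NI_\rho(x;Y_t)\to\int_0^t(1-Q(s))\,ds
=\log\frac{1-q}{1-Q(t)}-\beta^2\big(\zeta(q)-\zeta(Q(t))\big).
$$
For the prior $\nu$ we have $I_\nu(x;Y_t)\le\frac N2\log(1+t)$. The law of $|Y_t|$
does not depend on the prior, and under $\nu$ the density of $Y_t$ is radial.
Therefore the relative entropy between the laws of $Y_t$ under $\rho$ and under
$\nu$ is exactly $I_\nu-I_\rho$.

Generate $Y_t$ under $\rho$, and sample a point from the posterior corresponding
to $\nu$. Call its law $\tilde\rho$. Data processing gives
$D(\tilde\rho\|\nu)\le I_\nu-I_\rho$. Both this point and $x$ are at mean square
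distance $1/t$ from $Y_t/t$, so $\W(\rho,\tilde\rho)\le2/\sqrt t$. By
stationarity, $N^{-1}\nabla_\Sp\log(d\rho/d\nu)$ is bounded in $L^2(\rho)$. The
HWI inequality on the sphere \cite{BGL} thus gives
$$
D(\rho\|\nu)\le D(\tilde\rho\|\nu)+CN/\sqrt t .
$$
As $t\to\infty$ we have $(1+t)(1-Q(t))\to1$ and $\zeta(Q(t))\to0$. We conclude that
$$
\limsup N^{-1}D(\rho\|\nu)\le-\tfrac12\log(1-q)+\tfrac12\beta^2\zeta(q).
$$
With Lemma \ref{crit}(b) this gives $\F(\rho)\ge F(m)-o(1)$. The opposite bound
is Lemma \ref{dis}(iv).

(b) The two fields satisfy $y-y'\to0$, by Lemma \ref{crit}(b). Drive both
equations (\ref{SL}) with the same $B'$, and put
$\delta(t)=\limsup\E|m_t-m'_t|$. Suppose that $\delta=0$ on $[0,s]$, and let
$t\ge s$ satisfy $Q(t)-Q(s)<r_1^2$. By (\ref{tapt}), both $m_t$ and $m_t'$ lie
within $r_1$ of $m_s$ with probability tending to one. By (\ref{incr}),
$\Pi_{m_s}(m_t-m'_t)\to0$. Now (\ref{concave}) and (\ref{tapt}) give, in
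probability,
$$
c\,|m_t-m_t'|\le|Y_t-Y'_t|+o(1)\le\int_0^t|m_a-m_a'|\,da+o(1).
$$
Hence $\delta(t)\le C\int_s^t\delta$, and $\delta(t)=0$ by Gronwall's lemma.
Iterating, we find that $\delta$ vanishes identically. So
$\limsup\W(\rho,\rho')\le2\sqrt{1-Q(t)}$ for every $t$, and we let $t\to\infty$.
\end{proof}

By a diagonal argument, (b) has the following uniform form. For each $r_0<1$
there is a function $\omega$, with $\omega(0+)=0$, such that any two states with
barycenters in the ball of radius $r_0$ satisfy
\begin{equation}\label{modulus}
\limsup|m-m'|\le\varepsilon\quad\Longrightarrow\quad
\limsup\W(\rho,\rho')\le\omega(\varepsilon).
\end{equation}
The fields stay bounded in this argument, because $y=-\nabla F(m)+o(1)$.

\subsection{Preparation of states}

A {\sl protocol} starts from a deterministic point and applies successively at
most two potentials of the form (\ref{pot}), with the same $u$, for a total time
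$o(\log N)$. By (D1), all its laws are concentrated.

\begin{lemma}\label{prot}
(a) If the final law of a protocol is stationary in some field, it is a state.

(b) Suppose that $\nabla_\Sp h(u)\to0$, and fix a bound on the coefficients of
the potentials. There are times $T_N\to\infty$ such that, for all protocols
started from $u$, the barycenter stays within $o(1)$ of the line $\R u$ up to
time $T_N$.
\end{lemma}

\begin{proof}
(a) Let $t$ be the final time. By concentration we may assume that $\lambda_y$
converges in probability to a constant $\psi(Q)$. Lemma \ref{dec} provides a
vector $M$, which is an $N^{o(1)}$-Lipschitz function of $X_t$, with $|M|^2\to Q$
and $\nabla F(M)+y\to0$. Let $M_s$ be its conditional mean given the trajectory
up to time $s$. The function $s\mapsto\E|M-M_s|^2$ is continuous and vanishes at
$s=t$.

Suppose that its value at $s=0$ does not tend to zero. Along a subsequence we can
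then choose $s=s_N$ at which it equals a fixed number $a\in(0,r_1^2)$. By (D1),
the conditional covariance of $M$ tends to zero, and $|M_s|$ and $|M-M_s|$ are
concentrated. In particular, $|M-M_s|^2\to a$, which contradicts (R). Thus
$M-\E M\to0$, and the barycenter satisfies $|m|^2\to Q$.

(b) Fix $T$. Let $m_t=\E X_t$, and let $n_t$ be the norm of its component
orthogonal to $u$. For a unit vector $v\perp u$ and $t\le T$, (D1) gives
$\E|v\cdot X_t|\le n_t+o(1)$. Apply (\ref{clark}) to $f_\theta$ with $m=m_t$, and
expand $K$ and $K'$. In (\ref{SD}), each term contains a factor $v\cdot X_a$ or
$v\cdot X'_a$, with $a\le t$. Together with (\ref{taylor}), this yields
$$
|\E\,\partial_vh(X_t)-\partial_vh(m_t)|\le C_T\int_0^tn_a\,da+o(1).
$$
By homogeneity, $|\partial_vh(m_t)|\le|\nabla_\Sp h(u)|+Cn_t$. Since
$v\cdot b=\beta\partial_vh-\lambda_U\,v\cdot x$, we obtain
$$
n_t\le C_T\int_0^tn_a\,da+o(1),
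$$
uniformly over the protocols. So $\sup_{t\le T}n_t\to0$ for each fixed $T$, and
hence also for $T=T_N$ diverging slowly enough.
\end{proof}

From now on, $P_t$ denotes the original dynamics.

\begin{lemma}\label{prep}
Suppose that $u\in\Sp$, $\nabla_\Sp h(u)\to0$ and $h(u)\to E$. For each
$r\in(-1,1)$ there is a state $\rho^r$, with barycenter $ru+o(1)$, which has the
following property. Let $-1<r'<r<r''<1$ satisfy $V_E(r'),V_E(r'')<V_E(r)$, and
suppose that $V_E$ has a unique critical point $r^*$ in $(r',r'')$. Then, for some
times $1\le t=o(\log N)$, the sequence $\rho^rP_t$ is a state in zero field with
barycenter $r^*u+o(1)$.
\end{lemma}

\begin{proof}
Since $V_E''\to-\infty$ at $\pm1$, we can choose $\Lambda>\sup V_E''$. Add the
Curie--Weiss term
$$
\phi(s)=-V_E'(r)\,s-\tfrac12\Lambda(s-r)^2 .
$$
Then $V_E+\phi$ is strictly concave, with critical point $r$. Take $T_N$ from
Lemma \ref{prot}(b), with $T_N=o(\log N)$. Run the dynamics with this potential
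from $u$. By (\ref{good}) we can stop at a time at most $T_N/2$ at which
$\I_U\to0$. Let $\rho^r$ be the resulting law, and $su+o(1)$ its barycenter.

The variable $u\cdot x$ is concentrated at $s$, so $\rho^r$ is stationary in the
field $y=\phi'(s)u$. It is a state by Lemma \ref{prot}(a). Lemma \ref{crit}(b)
gives $V_E'(s)+\phi'(s)\to0$, and therefore $s\to r$.

Now remove $\phi$. For $t\le T_N/2$, the law $\rho^rP_t$ is pure, with barycenter
$s_tu+o(1)$, where $s_t=u\cdot\E X_t$ is continuous in $t$. As long as
$s_t\in[r',r'']$, Lemma \ref{uniq}(a), (D2) and Lemma \ref{dis}(iv) give
$$
V_E(r)-o(1)\le\F(\rho^r)\le\F(\rho^rP_t)\le V_E(s_t)+o(1).
$$
So $s_t$ cannot approach $r'$ or $r''$. By (\ref{good}) choose $t\ge1$ with
$\I_0(\rho^rP_t)\to0$. This law is a state, and $V_E'(s_t)\to0$. Hence
$s_t\to r^*$.
\end{proof}

Apply the first assertion with $u$ a maximizer of $h$ and $r=0$. Lemma
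\ref{uniq}(a) gives $N^{-1}\log Z\ge\beta^2/2-o(1)$. By Lemma \ref{dis}(i),
\begin{equation}\label{ann}
N^{-1}\log Z\to\beta^2/2 .
\end{equation}
The bound in Lemma \ref{dis}(i) at $s=\beta\pm\varepsilon$ now shows that
$h\to\beta$ in $\mu$-probability, that is, $\lambda_0\to\psi(0)$. By Lemma
\ref{crit}(a), any sequence which is stationary in zero field, and has density at
most $2$ with respect to $\mu$, is a state with barycenter $o(1)$. This applies
to $\mu$ itself.

\subsection{The upper bound}

Write $\rho\cost{a}\rho'$ if there are times $t=O(\log N)$ such that
$$
\int\log P_tg\,d\rho\ge\int\log g\,d\rho'-N(a+o(1)),
$$
uniformly over measurable $g$ bounded between positive constants. The costs $a$
add under composition. We have three rules, for $t=O(\log N)$:
\begin{align}
&\rho\cost{0}\rho P_t,\label{r1}\\
&\rho\cost{a}\rho'P_1,&&a=C\limsup\W(\rho,\rho')^2,\label{r2}\\
&\rho P_t\cost{a}\rho,&&a=\limsup\big(\F(\rho P_t)-\F(\rho)\big).\label{r3}
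\end{align}
The first is Jensen's inequality, and the second is (D3) integrated over a
coupling. For the third, let $\rho=f\mu$ and start the dynamics from $\rho$. By
reversibility, the law of $X_0$ given $X_t=x$ has density $f/P_tf(x)$ with
respect to $P_t(x,\cdot)$. Jensen's inequality gives
$$
\log P_tg(X_t)\ge\E\big[\log g(X_0)-\log f(X_0)\,\big|\,X_t\big]+\log P_tf(X_t).
$$
Taking expectations proves (\ref{r3}).

Take arbitrary points $x\in\Sp$ and closed sets $G$ with $\mu(G)\ge1/2$, and put
$\pi=\mu(\cdot|G)$. We show that, for each $\eta>0$, along a subsequence,
\begin{equation}\label{goal}
\delta_x\cost{\Gamma(\beta)+\eta}\pi .
\end{equation}

First, every state $\rho$ with barycenter $o(1)$ satisfies $\rho\cost0\pi$.
Indeed, $D(\pi\|\mu)\le\log2$, so $\I_0(\pi P_t)\to0$ for some $t\in[1,2]$. Thus
$\pi P_t$ is a state with barycenter $o(1)$. Lemma \ref{uniq}(b) and the rules
(\ref{r2}), (\ref{r3}) give $\rho\cost0\pi P_{t+1}\cost0\pi$.

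Next, by (\ref{good}) and Lemma \ref{prot}(a), there are times $t=o(\log N)$ such
that $\rho=P_t(x,\cdot)$ is a state in zero field. We have $\delta_x\cost0\rho$.
Let $m$ be its barycenter, and assume $|m|\to r$. If $r=0$, we are done.
Otherwise, put $u=m/|m|$. From $\nabla F(m)\to0$ we get, along a subsequence,
$$
\nabla_\Sp h(u)\to0,\qquad h(u)\to E\le E_0,\qquad V_E'(r)=0 .
$$
By (\ref{Vprime}) and $z<1$, we have $E>E_\infty$, and the zeros of $V_E'$ in
$(0,1)$ are two possibly equal points $r_-\le r_+$. The derivative is positive
between them and negative on the rest of $(0,1)$. Since $E\le E_0$,
$$
V_E(r_+)-V_E(r_-)\le V_{E_0}(r_+)-V_{E_0}(r_-)\le\Gamma(\beta).
$$
Fix a small $\varepsilon>0$.

Suppose that $r=r_+>r_-$. Apply Lemma \ref{prep} to
$\rho^{\rm in}=\rho^{r_-+\varepsilon}$, with $r'=r_-$ and $r''$ close to $1$. For
suitable $t$, the sequence $\rho^{\rm in}P_t$ is a state with barycenter
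$r_+u+o(1)$. By Lemma \ref{uniq}(b), $\W(\rho,\rho^{\rm in}P_t)\to0$. By (D2) and
Lemma \ref{uniq}(a),
$$
\F(\rho^{\rm in}P_{t+1})-\F(\rho^{\rm in})\to V_E(r_+)-V_E(r_-+\varepsilon)\le\Gamma(\beta).
$$
So (\ref{r2}) and (\ref{r3}) give $\rho\cost{\Gamma(\beta)}\rho^{\rm in}$. If
instead $r=r_-$, we simply put $\rho^{\rm in}=\rho$.

In both cases let $\rho^{\rm out}=\rho^{r_--\varepsilon}$. By (\ref{modulus}) and
(\ref{r2}), we pass from $\rho^{\rm in}$ to $\rho^{\rm out}P_1$ at cost
$C\omega(2\varepsilon)^2$. For either parity of $p$,
$$
V_E(-r_-)\le V_E(r_-)<V_E(r_--\varepsilon),
$$
and $0$ is the only critical point of $V_E$ in $(-r_-,r_-)$. By Lemma \ref{prep}
and (\ref{r1}), we pass from $\rho^{\rm out}P_1$ to a state with barycenter $o(1)$
at no cost. For small $\varepsilon$ this proves (\ref{goal}).

Take $g=1_G+s$ in (\ref{goal}) and let $s\downarrow0$. The sequences $x$ and $G$
were arbitrary. Hence for each $\eta>0$ and all large $N$,
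$$
\sup_{t\le N}P_t(x,G)\ge e^{-N(\Gamma(\beta)+\eta)}
$$
for every $x$ and every closed $G$ with $\mu(G)\ge1/2$. By the Markov property,
the hitting time $T_G$ has mean at most $Ne^{N(\Gamma(\beta)+\eta)}$ from every
starting point.

Let $f$ be an eigenfunction with $Lf=-f/\trel$. Choose its sign so that
$G=\{f\le0\}$ has measure at least $1/2$. At a maximum point $x$ of $f$, Dynkin's
formula gives
$$
0<f(x)=\frac1\trel\,\E_x\int_0^{T_G}f(X_t)\,dt\le\frac{f(x)\,\E_xT_G}\trel .
$$
Therefore $\limsup N^{-1}\log\trel\le\Gamma(\beta)$.

We can also prove (\ref{thermal}) now. If it fails, there are $\varepsilon>0$, a
subsequence, points $x$ and diverging times $T=o(\log N)$ with
$D(P_T(x,\cdot)\|\mu)\ge\varepsilon N$. For suitable $t\le T$, the law
$P_t(x,\cdot)$ is a state in zero field. When $\beta<\beta_m$ we have $z<z_0$, so
by (\ref{Vprime}) no $V_E$ with $E\le E_0$ has a critical point in $(0,1)$. The
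barycenter of this state thus tends to zero. Lemma \ref{uniq}(a) and (\ref{ann})
give $D(P_t(x,\cdot)\|\mu)=o(N)$. This is a contradiction, since the relative
entropy decreases in time.

\subsection{The lower bound}\label{lower}

We know that $\mu$ is pure, with barycenter $o(1)$. Testing with the coordinate
functions gives $\trel\ge1-o(1)$, which suffices when $\Gamma(\beta)=0$. Assume
now that $\Gamma(\beta)=V_{E_0}(r_+)-V_{E_0}(r_-)>0$, where $r_-<r_+$ are the
positive critical points of $V_{E_0}$.

Sample a reference replica $u$ from the Gibbs measure at inverse temperature
$\beta'=\sqrt N$. A cap of fixed radius has $\nu$-measure at least $e^{-CN}$. So,
by Lemma \ref{dis}(i), almost surely $h(u)\to E_0$, and consequently
$\nabla_\Sp h(u)\to0$. For $0<r<1$ and small $\delta>0$, let
$\Sp_r=\{x\in\Sp:|u\cdot x-r|\le\delta\}$.

Given $u$, the couplings have density proportional to
$$
\exp\big(N\beta'h(u)-\log Z(\beta')-|J|^2/2\big).
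$$
Since $\log Z(\beta')$ is convex in $J$, the Brascamp--Lieb inequality \cite{BL}
applies to this density and to all its linear tilts. Every linear function of $J$
is therefore sub-Gaussian about its conditional mean, with its original Gaussian
variance as the constant. Integration by parts gives
$$
\E[J|u]=\beta'\sqrt N\,\big(u^{\otimes p}-\E[x'^{\otimes p}|u]\big),
$$
where $x'$ is a second sample at inverse temperature $\beta'$.

For $x\in\Sp$, put $m=(u\cdot x)u$ and $w=x-m$. Define $h_m$ as in Lemma
\ref{dis}. Then $h_m(x)=N^{-1/2}J\cdot\Xi$, for a tensor $\Xi$ with
$$
|\Xi|^2=\zeta(|m|^2),\qquad\Xi\cdot u^{\otimes p}=0,\qquad
|\Xi\cdot x'^{\otimes p}|\le C(w\cdot x')^2 .
$$
The law of $x'$ given $u$ is invariant under the rotations which fix $u$. Hence
$\E[(w\cdot x')^2|u]\le1/(N-1)$, and $\E[h_m(x)|u]=O(\beta'/N)$. It follows that
$$
\E\big[e^{N\beta h_m(x)}\,\big|\,u\big]\le\exp N\big(\tfrac12\beta^2\zeta(|m|^2)+o(1)\big).
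$$
Integrate over $\Sp_r$, and use Markov's inequality and the Borel--Cantelli
lemma. Since $h(x)=(u\cdot x)^pE_0+h_m(x)+o(1)$ uniformly in $x$, we obtain almost
surely
\begin{equation}\label{shellup}
\limsup N^{-1}\log\big(Z\mu(\Sp_r)\big)\le V_{E_0}(r)+C\delta .
\end{equation}
On the other hand, the state $\rho^r$ of Lemma \ref{prep} satisfies
$\rho^r(\Sp_r)\to1$. The entropy inequality
$\log\mu(\Sp_r)\ge-(D(\rho^r\|\mu)+\log2)/\rho^r(\Sp_r)$ and Lemma \ref{uniq}(a) give
\begin{equation}\label{shelllow}
\liminf N^{-1}\log\big(Z\mu(\Sp_r)\big)\ge V_{E_0}(r).
\end{equation}

Let $f$ be the function of $u\cdot x$ which equals $0$ below $r_--\delta$, equals
$1$ above $r_-+\delta$, and is linear in between. Its Dirichlet form is at most
$\delta^{-2}\mu(\Sp_{r_-})$. Since $\mu(f=0)\to1$, its variance is at least
$\mu(\Sp_{r_+})/2$ for small $\delta$ and large $N$. By (\ref{shellup}) and
(\ref{shelllow}),
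$$
\liminf N^{-1}\log\trel\ge\Gamma(\beta)-C\delta ,
$$
and we let $\delta\to0$.

This proves the limit of $N^{-1}\log\trel$ for $\beta<\beta_*$. Changing $\beta$
to $\beta'$ multiplies variances and Dirichlet forms by at most
$e^{CN|\beta-\beta'|}$. So the limit extends to $\beta_*$, by continuity of
(\ref{Gamma}). Finally, the density bound in (D3) gives the standard comparison
$$
(\log2)\,\trel\le\tmix\le1+CN\,\trel ,
$$
and the two times have the same exponent. The sign of $\Gamma$ is read from
(\ref{Gamma}). $\Box$

\section{Conclusions}

For the pure spherical $p$-spin model with $\beta\le\beta_*$, the relaxation
exponent has an infinite volume limit, and two coupled replicas suffice to
compute it. No trap is harder to leave, on the exponential scale, than the one
surrounding a ground state.

The result does not settle the problem for all mean field models or all
temperatures. Plefka's condition enters through (\ref{concave}) and the
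monotonicity of $\psi$. Beyond $\beta_*$ our classification of states breaks
down, and we claim neither the formula nor the existence of the limit there.
Homogeneity of $h$ is what makes the optimal escape radial, so mixed models and
Ising spins require further ideas. Finally, for $\beta<\beta_m$ we obtain
subexponential mixing and the bounded time statement (\ref{thermal}). Whether the
spectral gap is bounded below uniformly in $N$ throughout this range is left
open.

\begin{thebibliography}{99}
\small

\bibitem{GT} F. Guerra, F. L. Toninelli, {\sl The infinite volume limit in
generalized mean field disordered models}, Markov Process. Related Fields 9
(2003).

\bibitem{Ho} F.-H. Ho, {\sl Convergence of the free energy of vector spin glasses
with non-convex interactions}, arXiv:2609.39307.

\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat,
{\sl Free energy of non-convex vector spin glasses}, arXiv:2610.18744.

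\bibitem{KPV} J. Kurchan, G. Parisi, M. A. Virasoro, {\sl Barriers and metastable
states as saddle points in the replica approach}, J. Physique I 3 (1993).

\bibitem{FP} S. Franz, G. Parisi, {\sl Recipes for metastable states in spin
glasses}, J. Physique I 5 (1995).

\bibitem{GJ} R. Gheissari, A. Jagannath, {\sl On the spectral gap of spherical
spin glass dynamics}, Ann. Inst. H. Poincar\'e Probab. Statist. 55 (2019).

\bibitem{BJ1} G. Ben Arous, A. Jagannath, {\sl Spectral gap estimates in mean
field spin glasses}, Comm. Math. Phys. 361 (2018).

\bibitem{BK} M. Badiei Khuzani, {\sl Spectral gap bounds for Langevin dynamics in
mixed spherical spin glasses}, arXiv:2609.15157.

\bibitem{KW} A. Kouraich, S. Warzel, {\sl Lower bound on the mixing time of
$p$-spin glasses}, arXiv:2605.14681.

\bibitem{BJ2} G. Ben Arous, A. Jagannath, {\sl Shattering versus metastability in
spin glasses}, Comm. Pure Appl. Math. 77 (2024).

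\bibitem{BBM} A. Barrat, R. Burioni, M. M\'ezard, {\sl Dynamics within metastable
states in a mean-field spin glass}, J. Phys. A 29 (1996).

\bibitem{HMP} B. Huang, A. Montanari, H. T. Pham, {\sl Sampling from spherical
spin glasses in total variation via algorithmic stochastic localization},
preprint (2024).

\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu, {\sl Weak Poincar\'e
inequalities, simulated annealing, and sampling from spherical spin glasses},
Proc. STOC (2025).

\bibitem{GGY} R. Gheissari, C. Grant, T. Yu, {\sl Mixing times of Langevin
dynamics for spiked matrix models}, arXiv:2604.20008.

\bibitem{CHS} A. Crisanti, H. Horner, H.-J. Sommers, {\sl The spherical $p$-spin
interaction spin-glass model: the dynamics}, Z. Phys. B 92 (1993).

\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet, {\sl Cugliandolo--Kurchan
equations for dynamics of spin-glasses}, Probab. Theory Related Fields 136
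(2006).

\bibitem{DS} A. Dembo, E. Subag, {\sl Dynamics for spherical spin glasses:
disorder dependent initial conditions}, J. Stat. Phys. 181 (2020).

\bibitem{Su2} E. Subag, {\sl Free energy landscapes in spherical spin glasses},
Duke Math. J. 173 (2024).

\bibitem{El} R. Eldan, {\sl Thin shell implies spectral gap up to polylog via a
stochastic localization scheme}, Geom. Funct. Anal. 23 (2013).

\bibitem{EMS} A. El Alaoui, A. Montanari, M. Sellke, {\sl Sampling from the
Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization},
Proc. FOCS (2022).

\bibitem{AL} P. M. Aronow, P. Lopatto, {\sl Quantitative Parisi formulas and
fluctuations in the Sherrington--Kirkpatrick model}, arXiv:2609.09103.

\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v{C}ern\'y, {\sl Random matrices and
complexity of spin glasses}, Comm. Pure Appl. Math. 66 (2013).

\bibitem{Su1} E. Subag, {\sl The complexity of spherical $p$-spin models: a
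second moment approach}, Ann. Probab. 45 (2017).

\bibitem{Vo} D. Voiculescu, {\sl Limit laws for random matrices and free
products}, Invent. Math. 104 (1991).

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, {\sl Analysis and Geometry of Markov
Diffusion Operators}, Springer (2014).

\bibitem{Wa} F.-Y. Wang, {\sl Analysis for Diffusion Processes on Riemannian
Manifolds}, World Scientific (2014).

\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u, {\sl Mutual information and minimum
mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory 51 (2005).

\bibitem{BL} H. J. Brascamp, E. H. Lieb, {\sl On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal. 22 (1976).

\end{thebibliography}

\end{document}
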